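# Limits of Gain–Observer Co-Design for High-Order Control Barrier Functions with Random Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gains of a high-order control barrier function (HOCBF) determine which state functional a safety filter must estimate, so they can be tuned to shrink a linear functional observer. This paper bounds what such tuning achieves when the sensor matrix is Gaussian in coordinates built from the constraint and its derivatives. For a long chain of $n$ integrators with $q$ sensors, with high probability, every choice of gains and stable observer poles needs an order $\nu$ with $q(\nu+1)>n-20n^{5/6}\ln n$. Untuned designs already achieve $q(\nu+1)\ge n$, while a parameter count predicts that tuning gives order zero. We also find the sharp threshold for removing the observer. For chains, and for all plants that admit these coordinates, $r$ positive gains replace $(1+o(1))\sqrt{\log_2 r}$ sensors as $r\to\infty$. Allowing any Hurwitz barrier polynomial raises this only to $(1+o(1))\sqrt{2\log_2 r}$.

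## I. Introduction

Control barrier functions enforce a state constraint by restricting the input [2], and HOCBFs do so for constraints of relative degree $r>1$ [3]. For a linear plant, the restriction involves a single linear functional of the state. Mousavi, Mestres and Ames [1] observed that this functional depends on the $r$ HOCBF gains, which can therefore be designed together with its observer. How much estimation can the gains save?

The results of [1] describe how gains cancel unobservable modes. For an observable plant, they leave the least observer order anywhere between $0$ and $\kappa_C$, the observability index minus one. The upper value is Luenberger's [4] and uses no tuning. A parameter count points to the lower value: a plant with $n$ states imposes $n$ equations, and there can be $n$ gains.

Minimum-order observers for a fixed functional, with assignable poles, are studied in [6]. In the related problem of output-feedback stabilization, sufficient orders are classical [7], and generic obstructions exhibit open sets of plants on which a given order fails [8], [9]. Such results do not say which order is typical when several orders occur on open sets, as they do here. For random sensors, Gordon's escape theorem [10] can rule out an observer-free design only when the number of missing sensors is at least of order $\ln r$.

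We determine the typical behavior for Gaussian sensors. First, for chains of integrators, tuning both the gains and the observer poles saves only a vanishing fraction of $\kappa_C$ when $q=o(n)$. It saves at most one state when $q\ge20n^{5/6}\ln n$. Second, for chains and for plants in the derivative coordinates of Section II, we estimate the probability that tuning removes the observer when $c$ sensors are missing. It equals $\min\{1,r2^{-c^2}\}$ up to a factor $2^{O(c^{3/2})}$, for $c<r$. Third, we treat arbitrary Hurwitz barrier polynomials, for which the first result persists and $c^2$ becomes $c^2/2$ in the second.

These results concern this sensor model and the linear observers of [1]. The constants are not optimized, and the bounds are informative only in high dimension.

## II. Problem Formulation

This section defines the optimal co-design order and the sensor model.

*Notation:* A polynomial $p$ is identified with its coefficient vector $(p_0,p_1,\dots)$, and $\|\cdot\|$ is the Euclidean norm. The unit circle is $\mathbb T$, and $e_0,e_1,\dots$ are the coordinate vectors. The letter $K$ denotes absolute positive constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

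### A. Gain–Observer Co-Design

Consider
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad y\in\mathbb R^q,$$
with a constraint $h(x)=f^\top x+b\ge0$ of relative degree $r$. Gains $\alpha_j>0$ give the polynomial $\phi(s)=\prod_{j=1}^r(s+\alpha_j)$ and the HOCBF inequality
$$\ell_\phi x+f^\top A^{r-1}Bu+b\phi(0)\ge0,\qquad \ell_\phi:=f^\top\phi(A).$$

As in [1], $\ell_\phi x$ is estimated by a linear observer whose error has autonomous linear dynamics. Let $\mathcal O_\nu$ stack $C,CA,\dots,CA^\nu$. By [1, Prop. 1], which follows [5], an observer of order $\nu$ with monic error polynomial $\beta$ of degree $\nu$ exists if and only if
$$\ell_\phi\,\beta(A)\in\operatorname{row}\mathcal O_\nu. \tag{1}$$
For a minimal error realization, the error converges exactly when $\beta$ is Hurwitz.

**Definition 1** *(Optimal co-design orders).* Let $\nu_+$ be the least $\nu$ for which (1) holds with some positive gains and some Hurwitz $\beta$. Define $\nu_{\rm H}$ in the same way, with $\phi$ ranging over all real monic Hurwitz polynomials of degree $r$.

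For an observable plant, $\nu_{\rm H}\le\nu_+\le\kappa_C$, where $\kappa_C$ is the least $\nu$ with $\operatorname{rank}\mathcal O_\nu=n$. A Hurwitz $\phi$ need not certify safety. We include this class so that the lower bounds cover every extension of the method in which the active constraint $\phi(d/dt)h=0$ is asymptotically stable.

### B. Random Sensors

**Definition 2** *(Plant classes).* The plant is a *chain* if $A$ is the upper shift matrix and $f=e_0$, with any relative degree $r\le n$. It is in *derivative coordinates* if $r<n$ and $f^\top A^j=e_j^\top$ for $0\le j\le r$.

Derivative coordinates exist whenever $f^\top,\dots,f^\top A^r$ are independent. In both classes, $\ell_\phi$ is the coefficient vector of $\phi$, padded with zeros. The one exception is a chain with $r=n$, where the leading coefficient is dropped.

Throughout, $C$ has independent standard Gaussian entries in these coordinates.

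**Problem 1.** Determine the typical values of $\nu_+$ and $\nu_{\rm H}$, and the largest number $c=n-q$ of missing sensors for which they are typically zero.

## III. Observer Order under Co-Design

This section bounds the observer order for a chain.

View the rows of $C$ as polynomials $C_i(s)$. Right multiplication by $A$ is multiplication by $s$ modulo $s^n$. For a vector of polynomials $k=(k_1,\dots,k_q)$, write $k\cdot C=\sum_i k_iC_i$. Then (1) says that, for some $k$ of degree at most $\nu$,
$$(\phi\beta)_m=(k\cdot C)_m,\qquad 0\le m<n. \tag{2}$$
We show that the left side is tiny for most $m$, and that the right side cannot be.

Set
$$\varepsilon=\exp(-n^{2/3}\ln^2n),\qquad W=\tfrac92n^{5/6}\ln n.$$
A *window* is a set $\{m:|m-m_0|\le W\}$ with integer center $0\le m_0<n$.

**Lemma 1** *(Concentration of Hurwitz coefficients).* Let $n$ be sufficiently large. Let $p$ be a real Hurwitz polynomial of degree at most $2n$ with $|p_m|\le n^2$ for $m<n$. Then there are two windows outside which $|p_m|\le\varepsilon$ for all $m<n$.

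*Proof.* We may assume that the coefficients are positive. By the Hermite–Biehler theorem, $\sum_i p_{2i}y^i$ and $\sum_i p_{2i+1}y^i$ have only real roots.

Let $(a_i)$ be either coefficient sequence. Newton's inequalities give $a_i^2\ge(1+1/n)a_{i-1}a_{i+1}$, so the second differences of $\ln a_i$ are at most $-1/(2n)$. Consider only the indices $i$ that correspond to $m<n$, and let $i^*$ maximize $a_i$ among them. For $i\ne i^*$,
$$a_i\le n^2\exp\!\big(-(|i-i^*|-1)^2/(4n)\big).$$
This is at most $\varepsilon$ when $|i-i^*|>W/2$. Each parity therefore needs one window. ∎

The next proof uses the Carbery–Wright inequality [14]. For a nonzero polynomial $F$ of degree at most $D$ in independent standard Gaussians,
$$\mathbb P\big(|F|\le\delta\,(\mathbb EF^2)^{1/2}\big)\le KD\,\delta^{1/D}. \tag{3}$$

**Lemma 2** *(No approximate null vector).* Let $n$ be sufficiently large and suppose that $d:=q(\nu+1)\le n-20n^{5/6}\ln n$. With probability at least $1-1/n$, both of the following hold.

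1. All entries of $C$ have modulus at most $n$.
2. No $k$ of degree at most $\nu$ with $\|k\|=1$ satisfies $|(k\cdot C)_m|\le\varepsilon$ for all $m<n$ outside some two windows.

*Proof.* Item 1 fails with probability at most $2n^2e^{-n^2/2}$. When it holds, any matrix of size at most $n\times n$ filled with zeros and entries of $C$ has norm at most $n^2$.

There are at most $n^2$ pairs of windows. Fix one pair. It suffices to show that the probability that item 1 holds and some $k$ violates item 2 for this pair is $o(n^{-3})$.

*Case $q\le\sqrt n$.* Put $J=\lceil n^{1/3}\rceil$ and $D=q(\nu+J)$. Extend both windows by $J$ to the right. At least $D$ indices in $[0,n)$ remain outside them. Choose $D$ of these, $m_0<\dots<m_{D-1}$.

Let $Y$ be the $D\times D$ matrix of the map
$$\tilde k\mapsto\big((\tilde k\cdot C)_{m_a}\big)_{a<D},\qquad \deg\tilde k<\nu+J.$$
Its entry in row $a$ and column $(i,j)$ is $C_{i,m_a-j}$, or zero if $m_a<j$.

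Suppose that $k$ violates item 2, and let $g$ be a scalar polynomial of degree less than $J$. Each entry of $Y(gk)$ is a combination of small entries of $k\cdot C$, so
$$\|Y(gk)\|\le n\varepsilon\|g\|.$$
We also have
$$\|gk\|\ge(2n)^{-J}\|g\|.$$
To see this, write $g$ as a constant $\lambda$ times factors $s-z$ or $1-zs$ with $|z|\le1$. Then $\|g\|\le2^J|\lambda|$. Exact division by one such factor is convolution with a truncated geometric series, and it increases the norm by at most a factor $n$.

Thus $Y$ has $J$ singular values that are at most $n\varepsilon(2n)^J$. For large $n$,
$$|\det Y|\le\big(n\varepsilon(2n)^J\big)^Jn^{2n}\le\exp(-\tfrac12n\ln^2n). \tag{4}$$

Next, $\det Y$ is not the zero polynomial in the entries of $C$. Number column $(i,j)$ by $a'=(i-1)(\nu+J)+j$, and substitute
$$C_{i,m}=t^{(m-(i-1)(\nu+J))^2}.$$
Each nonzero entry of $Y$ becomes $t^{(m_a-a')^2}$. The diagonal entries are nonzero because $m_a\ge a$. By the strict rearrangement inequality, their product is the only term of lowest degree in $t$.

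So $\det Y$ is nonzero and homogeneous, with integer coefficients. Its expansion in Hermite polynomials gives $\mathbb E(\det Y)^2\ge1$. By (3), the event (4) has probability at most $Kn\exp(-\frac12\ln^2n)$.

*Case $q>\sqrt n$.* Now $\nu<\sqrt n$. Choose $N=d+\lceil n^{5/6}\rceil$ indices in $[\nu,n)$ outside the windows.

Fix a unit vector $k$. The sequence $(k\cdot C)_m$, $\nu\le m<n$, is a segment of a stationary Gaussian process with spectral density $\|k(e^{i\theta})\|^2$. By the Szegő–Kolmogorov formula [15], its conditional variance given any earlier values is at least
$$\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln\|k(e^{i\theta})\|^2\,d\theta\Big)\ge\max_iM(k_i)^2\ge\frac{4^{-\nu}}n.$$
Here $M$ is the Mahler measure, which satisfies $\|k_i\|\le2^\nu M(k_i)$.

Take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^d$ points. If some $k$ violates item 2, then at a nearby net point all $N$ chosen coefficients have modulus at most $2n^2\varepsilon$. This has probability at most
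$$(3/\varepsilon)^d\big(2n^2\varepsilon\,2^\nu\sqrt n\big)^N\le\exp\big(-n^{3/2}\ln^2n+O(n^{3/2})\big).\qquad∎$$

**Theorem 3** *(Order lower bound).* There is an absolute $n_0$ such that, for every chain with $n\ge n_0$ and every $1\le q\le n$, with probability at least $1-1/n$,
$$q(\nu_{\rm H}+1)>n-20n^{5/6}\ln n.$$

*Proof.* Let $\nu$ be the largest integer allowed in Lemma 2. If no nonnegative integer is allowed, there is nothing to prove.

Suppose that $\nu_{\rm H}\le\nu$ on the event of that lemma. In (2), $k\ne0$ because $(\phi\beta)(0)>0$. Rescale both sides so that $\|k\|=1$. The rescaled $\phi\beta$ is Hurwitz of degree at most $2n$, and its first $n$ coefficients have modulus at most $n^2$ by item 1. Lemma 1 now contradicts item 2. ∎

**Corollary 4** *(Near-optimality of the untuned order).* In the setting of Theorem 3, with probability at least $1-1/n$, we have $\kappa_C=\lceil n/q\rceil-1$ and
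$$\kappa_C-1-\frac{20n^{5/6}\ln n}{q}<\nu_{\rm H}\le\nu_+\le\kappa_C.$$
In particular, $\nu_+/\kappa_C\to1$ in probability if $q=o(n)$. If $q\ge20n^{5/6}\ln n$, then $\nu_+\ge\kappa_C-1$ on this event.

*Proof.* The choice $C_i=s^{(i-1)(\nu+1)}\bmod s^n$ gives $\operatorname{rank}\mathcal O_\nu=\min\{n,q(\nu+1)\}$. This rank is the largest possible, so it is attained almost surely. Now apply Theorem 3. ∎

The proof of Theorem 3 uses only that $\phi\beta$ is Hurwitz. For the single-input chain with $r=n$, a linear compensator of order $\nu$ has closed-loop polynomial $k_0s^n+k\cdot C$, with $\deg k\le\nu$. The same bound therefore holds for the order of every stabilizing linear time-invariant compensator.

## IV. Observer-Free Filtering

This section finds the threshold for order zero, treating both classes of polynomials together. Set

- $\gamma=1$ and $E=[0,1]$ for positive gains;
- $\gamma=\frac12$ and $E=\{w\in\mathbb C:|w-\frac12|\le\frac12\}$ for Hurwitz polynomials.

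In each case, $E$ has logarithmic capacity $4^{-\gamma}$. Let $\mathcal P_N$ be the compact set of polynomials
$$\Phi_w(s)=\prod_{i=1}^N\big(1+w_i(s-1)\big),$$
where the list $w\in E^N$ is closed under conjugation. A root $\zeta$ corresponds to $w_i=1/(1-\zeta)$, so $\phi/\phi(1)\in\mathcal P_r$ for every $\phi$ in the class.

Each real factor, and each product of two conjugate factors, has nonnegative coefficients that sum to one. It therefore has modulus at most one on $\mathbb T$.

### A. Covering the Barrier Polynomials

The elements of $\mathcal P_N$ generate sums of independent $\{0,1,2\}$-valued random variables. Diakonikolas, Kane and Stewart [11] cover such laws in total variation with $N(1/\epsilon)^{O(\log(1/\epsilon))}$ points. The threshold requires a relative Euclidean cover and the leading constant in the exponent, so we prove the version needed.

Three ideas below are borrowed. Fourier localization and the rounding of logarithms come from [11]. The extreme-point argument follows [12]. Counting cubes through Jacobian minors is in the spirit of [13].

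**Lemma 5** *(Jacobian minors).* Let $w\in E^N$ be closed under conjugation. Every $j\times j$ minor of the complex Jacobian $(\partial(\Phi_w)_m/\partial w_i)$ has modulus at most $(2j)^{Kj}2^{-\gamma j^2}$.

*Proof.* Let $T$ index the chosen columns, and put $\Psi(z)=\prod_{i\notin T}(1+w_i(z-1))$. Coefficients are Fourier integrals over $\mathbb T$. By multilinearity, the minor is at most the supremum, over $z\in\mathbb T^j$, of
$$\big|\det(\partial_{w_i}\Phi_w(z_a))_{a\le j,\,i\in T}\big|=|V(w_T)|\,|V(z)|\prod_a|(z_a-1)\Psi(z_a)|.$$
Here $V$ is the Vandermonde product, and the equality is Cauchy's determinant formula.

Pair the nonreal entries of $w$ by conjugation. Let $U\subseteq T$ contain the indices whose partners lie outside $T$. On $\mathbb T$ we have $|\Psi(z)|\le\prod_{i\in U}|1+\bar w_i(z-1)|$. It remains to bound
$$\mathcal B=|V(w_T)|\,|V(z)|\prod_a\prod_{i\in U}|1+\bar w_i(z_a-1)|.$$

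Put $X_i=(1,w_i)$ and $Z_a=(1-z_a,1)$. Every factor of $\mathcal B$ is the modulus of a $2\times2$ determinant of two of the vectors $X_i,\bar X_i,Z_a$. With $\delta=(2j)^{-4}$, define
$$\langle X,Y\rangle=\tfrac12\ln\big(|\det(X,Y)|^2+\delta^2\|X\|^2\|Y\|^2\big),$$
and extend this kernel bilinearly to measures.

We claim that $\langle\xi,\xi\rangle\le0$ for every signed measure $\xi$ of mass zero. The kernel equals $\ln\|X\|+\ln\|Y\|+\frac12\ln(\delta^2+\chi^2)$, where $\chi$ is the chordal distance on the Riemann sphere. The claim follows from the positive definiteness of Gaussian kernels and the identity
$$\ln(1+\chi^2/\delta^2)=\int_0^\infty(1-e^{-u\chi^2})e^{-u\delta^2}\,\frac{du}u.$$

Let $\mu,\alpha,\rho$ be the counting measures of $(X_i)_{i\in T}$, $(X_i)_{i\in U}$ and $(Z_a)$. Subscripts $e$ and $o$ denote even and odd parts under conjugation. Even and odd measures are orthogonal for the kernel, and $\alpha_o=\mu_o$. The diagonal values of the kernel are at least $\ln\delta$, so
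$$\begin{aligned}\ln\mathcal B-j\ln(1/\delta)&\le\tfrac12\langle\mu,\mu\rangle+\tfrac12\langle\rho,\rho\rangle+\langle\bar\alpha,\rho\rangle\\&=\tfrac12\langle\mu_e,\mu_e\rangle+\tfrac12\langle\rho_e,\rho_e\rangle+\langle\alpha_e,\rho\rangle+\tfrac12\langle\mu_o-\rho_o,\mu_o-\rho_o\rangle.\end{aligned}$$
The last term is nonpositive by the claim. The third is at most $Kj^2\delta^2$, because a conjugate pair of factors has modulus at most one on $\mathbb T$.

For the first term, let $\omega$ be $j$ times the equilibrium measure of $E$. This is the arcsine law on $[0,1]$, or the uniform law on the boundary circle. The logarithmic potential of $\omega$ equals $j\ln4^{-\gamma}$ throughout $E$.

The kernel exceeds $\ln|w-w'|$ by an amount between $0$ and $K(\delta/|w-w'|)^{1/4}$. The $\omega$-integral of this bound is at most $Kj\delta^{1/4}$. Applying the claim to $\mu_e-\omega$ gives
$$\langle\mu_e,\mu_e\rangle\le2\langle\mu_e,\omega\rangle-\langle\omega,\omega\rangle\le j^2\ln4^{-\gamma}+Kj.$$
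The same argument on $\mathbb T$, which has capacity one, gives $\langle\rho_e,\rho_e\rangle\le Kj$. Hence $\ln\mathcal B\le-\gamma j^2\ln2+Kj\ln(2j)$. ∎

**Lemma 6** *(Cover for moderate degree).* For $N\ge2$ and $L\ge1$, the set $\mathcal P_N$ can be partitioned into at most $2^{(L+K\log_2N)^2/(4\gamma)}$ sets of $\ell^1$-diameter at most $2^{-L}$.

*Proof.* Tile $\mathbb R^{N+1}$ by a uniformly shifted grid of closed cubes of side $\epsilon=2^{-L}/(N+1)$. We bound the expected number of cubes that meet $\mathcal P_N$.

Fix a generic vector $\Lambda\in\mathbb R^{N+1}$. In each such cube $Q$, choose an extreme point $p$ of $\operatorname{conv}(Q\cap\mathcal P_N)$ that maximizes $\Lambda^\top p$. Let $I$ be the set of coordinates in which $p$ lies on a grid hyperplane, and put $j=|I|$. The point $p$ belongs to at most $2^j$ cubes.

*Step 1: $p$ has at most $2j$ parameters.* Write $p=s^e\prod_i g_i^{m_i}$, with distinct factors of three types:

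- (a) $1+x(s-1)$, with $0<x<1$;
- (b) $1+x(s^2-1)$, with $0<x<1$;
- (c) the conjugate pair for $w=x+ix'$ in the interior of $E$, with $x'>0$.

Types (b) and (c) occur only in the Hurwitz class. Type (b) is the pair $w=x\pm i\sqrt{x(1-x)}$.

Let $g$ be the product of the factors of types (a) and (c), each taken once. Small perturbations of $g$ that preserve its degree and the value $g(1)=1$ keep $p$ in $\mathcal P_N$. They move $p$ in an affine space of dimension $\deg g$. If $\deg g>j$, some direction in this space fixes the coordinates in $I$, which contradicts extremality.

The same argument in the variable $s^2$ shows that there are at most $j$ factors of type (b). So $p$ has $D\le2j$ real parameters.

There are at most $(N+1)(3N+1)^{2j}$ patterns of exponents and types. Each gives a polynomial map $F$ of degree at most $N$ on an open set $\Omega\subseteq(0,1)^D$. This map is an immersion, as the partial fraction expansion of the differential of $\ln F$ shows.

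*Step 2: counting critical points.* The case $j=0$ contributes at most $N+1$ monomials. For $j\ge1$, fix $I$ and a pattern.

By Sard's theorem, almost surely every grid value is a regular value of $F_I$. The parameter $x$ of $p$ locally maximizes $\Lambda^\top F$ on a fiber of $F_I$. So $x$, together with a Lagrange multiplier $\lambda$ supported on $I$, lies in
$$\mathcal Z=\{(x,\lambda)\in\Omega\times\mathbb R^I:\ F'(x)^\top(\Lambda-\lambda)=0\}.$$
Since $F'(x)^\top$ is onto, these $D$ equations are regular for almost every $\Lambda$. Thus $\mathcal Z$ is a $j$-dimensional manifold.

By the area formula, the expected number of points of $\mathcal Z$ at which $F_I$ takes a grid value is
$$\epsilon^{-j}\int_{\mathcal Z}|dF_I|\le\epsilon^{-j}\sum_{|S|=j}\int_{\mathcal Z}\Big|\det\frac{\partial F_I}{\partial x_S}\Big|\,|dx_S|.$$
For all three types, $|\partial w_i/\partial x_a|\le(x_a(1-x_a))^{-1/2}$. Lemma 5 and the Cauchy–Binet formula bound the determinant by
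$$N^{Kj}2^{-\gamma j^2}\prod_{a\in S}(x_a(1-x_a))^{-1/2}.$$
The product has integral $\pi^j$ over $(0,1)^j$.

For fixed $x_S$, the regular points of the projection $\mathcal Z\to\mathbb R^S$ are nondegenerate solutions of $D$ equations of degree at most $N$ in $D$ unknowns. By Bézout's theorem, there are at most $N^{2j}$ of them.

Summing over $S$, $I$ and the patterns, the expected number of cubes is at most
$$(N+1)\sum_{j\ge0}2^{j(L+K\log_2N)-\gamma j^2}.$$
Completing the square and enlarging $K$ gives the stated bound. ∎

**Lemma 7** *(Cover for large degree).* For $L\ge1$ and $1\le N\le2^{L^2}$, the set $\mathcal P_N$ can be partitioned into at most $N2^{L^2/(4\gamma)+KL^{3/2}}$ sets, in each of which $\|p-p'\|\le2^{-L}\|p\|$.

*Proof.* We may assume that $L$ is large. Put $H=2^{\sqrt L}$ and $R=H^{1/4}$.

We use the following *rounding rule*. The analytic functions bounded by $2^L$ on $|u|\le R$ fall into $2^{O(L^{3/2})}$ classes of uniform diameter $2^{-3L}$ on $|u|\le1$. Indeed, it suffices to round the first $20\sqrt L$ Taylor coefficients to accuracy $2^{-4L}$. Laurent coefficients give the same rule on $\mathbb T$ for functions on the annulus $1/R\le|u|\le R$.

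Write $p=\prod_i g_i$ with irreducible real factors normalized by $g_i(1)=1$. Each $g_i$ generates a random variable in $\{0,1,2\}$. Let $v_i$ be its variance and $n_i$ a most likely value, and put $v=\sum_iv_i\le N$.

Comparing the variable with an independent copy shows that it differs from $n_i$ with probability at most $2v_i$, and that $|g_i(e^{i\theta})|^2\le1-v_i\sin^2\theta$. Hence
$$g_i(s)=s^{n_i}(1+u_i(s)),\qquad |u_i(s)|\le4v_i\max\{|s|,|s|^{-1}\}^2, \tag{5}$$
and $|p(e^{i\theta})|^2\le e^{-v\sin^2\theta}$. The Chebyshev and Cauchy–Schwarz inequalities give
$$\|p\|\ge(1+v)^{-1/4}/K. \tag{6}$$

*Case $v\le H$.* At most $H^2$ factors have $v_i>1/H$. Classify their product by Lemma 6, with degree bound $\lceil2H^2\rceil$ and accuracy $2^{-L-\sqrt L}$. This takes $2^{L^2/(4\gamma)+O(L^{3/2})}$ classes.

By (5), the product of the other factors is $s^m\exp\varphi(s)$, with $0\le m\le N$ and $|\varphi|\le KHR^2$ on the annulus. Record $m$ and round $\varphi$. Both products have modulus at most one on $\mathbb T$, so two members of a class differ there by at most $K2^{-L-\sqrt L}$. Parseval's identity and (6) finish this case.

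*Case $v>H$.* Record the power of two $\sigma$ with $\sigma^2\le v<4\sigma^2$. It takes at most $L^2+1$ values. Put $\theta_0=L/\sigma$. Outside the two arcs $\pm e^{i\theta}$, $|\theta|\le\theta_0$, the $L^2$ norm of $p$ is at most $K\sigma^{-1/2}e^{-L^2/K}$.

Call a factor *mixed* on an arc if $|g_i(\pm1)|\le\frac12$ at the center of that arc. This can happen only at $-1$. A mixed factor has modulus at most $\frac34$ on the arc. If there are more than $10L$ mixed factors, then $|p|\le2^{-3L}$ there, and we record only this fact. Otherwise, round their product as a function of $\theta/\theta_0$. The rule applies because $\theta_0R\to0$ as $L\to\infty$.

For a factor that is not mixed, (5) shows that
$$\ln\frac{1+u_i(\pm e^{i\theta})}{1+u_i(\pm1)}$$
is analytic and $O(v_i)$ on a disc $|\theta|\le1/K$. Its derivative at zero is purely imaginary. The product of these factors is therefore
$$\lambda_\pm\exp\big(iM_\pm\theta+\varphi_\pm(\theta)\big),\qquad|\varphi_\pm(\theta)|\le Kv|\theta|^2.$$
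Here $\lambda_\pm\in[-1,1]$, and $M_\pm=\sum_i n_i+O(v)$ is real.

If $|\lambda_\pm|\le e^{-L^3}$, then again $|p|\le2^{-3L}$ on the arc, and we record only this. Otherwise, record the sign of $\lambda_\pm$, round $\ln|\lambda_\pm|+\varphi_\pm$ as a function of $\theta/\theta_0$, and record $M_\pm$ to accuracy $2^{-3L}/\theta_0$.

There are at most $(N/\sigma)2^{O(L)}$ records for $M_+$. Given that record, there are at most $\sigma2^{O(L)}$ for $M_-$. In total we use $N2^{O(L^{3/2})}$ classes.

Two members of a class differ by at most $K2^{-3L}$ on the arcs, whose length is $O(L/\sigma)$. Parseval's identity and (6) finish the proof. ∎

### B. The Sensor Threshold

**Theorem 8** *(Probability of an observer-free design).* Consider a chain or a plant in derivative coordinates, with $r\ge2$ and $c=n-q\ge1$. Let $\Pi=\mathbb P(\nu_+=0)$ if $\gamma=1$, and $\Pi=\mathbb P(\nu_{\rm H}=0)$ if $\gamma=\frac12$. Then
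$$\Pi\le r\,2^{-\gamma c^2+Kc^{3/2}}.$$
If $c<r$, then also
$$\Pi\ge1-\exp\big(-r\,2^{-\gamma c^2}(2c)^{-Kc}\big).$$

*Proof.* By rotational invariance, $\operatorname{row}C$ has the law of $\ker G$, where $G$ is a standard Gaussian $c\times n$ matrix. So $\Pi$ is the probability that $G\ell_\phi^\top=0$ for some $\phi$ in the class.

*Step 1: nets.* The upper bound is trivial if $r>2^{c^2}$, so assume $r\le2^{c^2}$. Let $\mathcal S$ be the set of unit vectors $\ell_\phi^\top/\|\ell_\phi\|$. We claim that, for $L\ge c$, it has a $2^{-L}$-net $\mathcal N_L\subseteq\mathcal S$ with
$$|\mathcal N_L|\le r\,2^{L^2/(4\gamma)+KL^{3/2}}. \tag{7}$$
For $r<n$, this is Lemma 7. For a chain with $r=n$, that lemma also handles all $\phi$ with $\|\ell_\phi\|\ge1$, since then $\|\ell_\phi\|\ge\|\phi\|/\sqrt2$.

Suppose instead that $\|\ell_\phi\|<1$. Choose $t\in(0,1)$ so that $\psi(s)=t^{-r}\phi(ts)$, which is in the same class, has $\|\ell_\psi\|=1$. Factoring $\psi$ into real linear and quadratic factors gives
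$$2\le\psi(1)\le\exp(\psi_{r-1}+\psi_{r-2}).$$
Since $\phi_m=t^{r-m}\psi_m$, it follows that $\|\ell_\phi\|\ge t^2/3$. So the entries of $\ell_\phi/\|\ell_\phi\|$ are $\lambda t^{r-2-m}\psi_m$ for $m\le r-2$, with $\lambda\le3$, followed by one entry in $[0,1]$.

Approximate $\ell_\psi$ as above. Then round $\lambda$, the last entry, and $\ln\ln(1/t)$. Every power of $t$ is a $1$-Lipschitz function of this last quantity, and only a range of length $O(L+\ln r)$ matters. This multiplies the count by $2^{O(L)}$ and proves (7).

*Step 2: upper bound.* Put $L_0=2\gamma c$. For a fixed vector $u$, Gaussian concentration gives
$$\mathbb P\big(\|Gu\|>(\sqrt c+x)\|u\|\big)\le e^{-x^2/2}.$$
For $L\ge L_0$, the set $\mathcal N_L\times\mathcal N_{L+1}$ has at most $2^{KL^2}$ pairs. Take $x$ to be a large constant multiple of $L$. Outside an event of probability $2^{-c^2}$, all pairs at all levels then satisfy $\|G(u-u')\|\le KL\|u-u'\|$.

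By telescoping, every $u\in\mathcal S$ has some $u_0\in\mathcal N_{L_0}$ with $\|G(u-u_0)\|\le Kc2^{-L_0}$. If $Gu=0$, then $\|Gu_0\|\le Kc2^{-L_0}$. For a fixed unit vector $u_0$, this has probability at most $(Kc2^{-L_0})^c$. Hence
$$\Pi\le2^{-c^2}+|\mathcal N_{L_0}|\,(Kc2^{-L_0})^c\le r\,2^{-\gamma c^2+Kc^{3/2}}.$$

*Step 3: one block.* Call a real polynomial of degree $c$ *good* if its roots are simple and negative (for $\gamma=1$), or if it is Hurwitz (for $\gamma=\frac12$). This is an open condition. Let $\pi_c$ be the probability that a uniformly random line in $\mathbb R^{c+1}$ is spanned by a good polynomial.

For $\gamma=1$, let $T_i(w)$ be the Chebyshev polynomials of $[0,1]$, with supremum norm one. For $\gamma=\frac12$, let $T_i(w)=(2w-1)^i$. In both cases, the leading coefficient of $T_i$ lies between $4^{\gamma i}/2$ and $4^{\gamma i}$.

If $\sum_{i<c}|a_i|<1$, the roots $w_1,\dots,w_c$ of $T_c+\sum_{i<c}a_iT_i$ give a good polynomial $\Phi_w$. This follows from sign alternation in the first case and from Rouché's theorem in the second. The monic polynomials with these roots fill a set of volume at least $2^{-\gamma c(c+1)}/c!$.

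Up to signs, their coefficients are those of $\Phi_w$ in the basis $(s-1)^i$, and this change of basis has determinant one. So the cone $\{\lambda\Phi_w:0\le\lambda\le1\}$ has volume at least $2^{-\gamma c(c+1)}/(c+1)!$. It lies in the unit ball, whose volume is at most $2^{c+1}$. Thus
$$\pi_c\ge2^{-\gamma c^2}(2c)^{-Kc}.$$

*Step 4: lower bound.* The first $r$ columns of $G$ contain $\lfloor r/(c+1)\rfloor$ disjoint blocks of $c+1$ consecutive columns. The kernels of these blocks are independent uniformly random lines.

Suppose that the block starting at column $m$ has its kernel spanned by a good polynomial $g$. For $\eta>0$, put
$$\chi_\eta(s)=(s+\eta)^m(1+\eta s)^{r-c-m}.$$
On polynomials $\tilde g$ of degree at most $c$, consider the linear map $\tilde g\mapsto G\ell_{\chi_\eta\tilde g}^\top$. As $\eta\to0$, it converges to that block, which has rank $c$. It therefore has kernel vectors $g_\eta\to g$.

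For small $\eta$, the polynomial $g_\eta$ is good. The monic multiple of $\chi_\eta g_\eta$ is then a polynomial $\phi$ of degree $r$ in the class, with $G\ell_\phi^\top=0$. Hence
$$\Pi\ge1-(1-\pi_c)^{\lfloor r/(c+1)\rfloor},$$
which gives the stated bound. ∎

**Corollary 9** *(Number of replaceable sensors).* In the setting of Theorem 8, put
$$c_*=\sqrt{\log_2r}\ \text{ for positive gains},\qquad c_*=\sqrt{2\log_2r}\ \text{ for Hurwitz polynomials}.$$
As $r\to\infty$, uniformly over these plants,
$$\Pi\to1\ \text{ if }c\le c_*-K(\ln r)^{1/4},\qquad \Pi\to0\ \text{ if }c\ge c_*+K(\ln r)^{1/4}.$$

*Proof.* We have $r=2^{\gamma c_*^2}$. A gap $|c-c_*|$ of at least a large constant multiple of $\sqrt{c_*}$ makes $\gamma|c^2-c_*^2|$ dominate both error terms in Theorem 8. ∎

For observable plants with $q<n$, the order prescribed in [1] is at least one. Corollary 9 shows that tuning typically removes this observer when fewer than about $\sqrt{\log_2r}$ sensors are missing, and typically cannot do so beyond that point.

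## V. Triple-Integrator Example

This section shows that the order bound cannot hold for all sensors, or for a generic set of them.

Take the chain with $n=r=3$, $B=e_2$, and one sensor $C=(c_0,c_1,c_2)$ with $c_0\ne0$. Then $\kappa_C=2$. Order zero requires $C$ to be proportional to $(\phi_0,\phi_1,\phi_2)$.

Over positive gains, the ratio $\phi_1^2/(\phi_0\phi_2)$ takes exactly the values in $[3,\infty)$. Scaling all gains preserves this ratio and adjusts $\phi_1/\phi_2$ freely. So $\nu_+=0$ exactly when the entries of $C$ have the same strict sign and
$$c_1^2\ge3c_0c_2.$$
For $C=(8,14,7)$, the gains $1,2,4$ give the static inequality $y+u+8b\ge0$.

The same saving occurs for every $n=r$. Take $C=\ell_\phi$, where $\phi$ has distinct negative roots. All nearby sensors have $\nu_+=0$ and $\kappa_C=n-1$. Theorem 8 shows that the set of such sensors has Gaussian measure at most $2^{-(1-o(1))n^2}$.

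The choice of coordinates also matters. If $r=n$ and $A$ has real negative spectrum, its characteristic polynomial gives $\ell_\phi=0$, and no sensor is needed. This is the mode cancellation of [1], and Definition 2 excludes it.

## VI. Conclusion

For chains of integrators with Gaussian sensors, tuning the barrier polynomial and the observer poles improves the untuned order by at most $1+O(n^{5/6}\ln n/q)$ with high probability. For chains and plants in derivative coordinates, $r$ positive gains replace asymptotically $\sqrt{\log_2r}$ sensors. Arbitrary Hurwitz polynomials improve this by a factor $\sqrt2$. The true size of the error term in Theorem 3, and the typical order for plants other than chains, remain open.
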